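\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\XX}{\mathcal{X}}

\title{$\alpha$-Rank Beyond Rare Mutations: Concentration on\\ Markov-Conley Components and an Equilibrium Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the evolutionary process behind $\alpha$-Rank without the assumption on which that method rests, namely that the mutation rate $\mu$ tends to zero before the population size $m$ grows. Fix any finite game and any finite ranking-intensity. First, for all large $m$ and all small $\mu$, with no relation between the two, all but an exponentially small part of the stationary mass lies near the finitely many chain components of the mean dynamics that contain a Markov-Conley chain (MCC). Second, if $\mu\to0$ and $m\mu\log m\to\infty$, then in the limit no strategy has a positive average selective advantage. In the single-population model, the ranking then approaches the Nash equilibria of the zero-sum game of selective advantages. With several populations and a linear selection function, it approaches the coarse correlated equilibria. The order $1/(m\log m)$ is exact: in biased Rock-Paper-Scissors the ranking converges to $\alpha$-Rank below it and to Nash above it, and the two limits order the agents differently. Third, unless $\mu$ is exponentially small in $m$, the mass concentrates along subsequences on Lyapunov stable sets. We use this to exhibit a four-player game in which $\alpha$-Rank selects one MCC, while evolution selects another at every mutation rate that vanishes subexponentially.
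\end{abstract}

\section{Introduction}

This paper asks what ranking evolution produces when mutations are infrequent but not infinitely rare. The question comes from $\alpha$-Rank, the evaluation method of Omidshafiei et al.\ \cite{alpharank}. In that method, agents are strategies in populations of size $m$, individuals imitate more successful peers, and mutations occur at rate $\mu$. The score of a strategy profile is the long-run fraction of time for which it is played. To compute it, one lets $\mu\to0$ with $m$ fixed. Each mutant then takes over or dies out before the next one appears, and the process reduces to a Markov chain on pure profiles.

The case for $\alpha$-Rank rests on two ideas. The first is that its Markov-Conley chains (MCCs), the sink components of the response graph, stand in for the long-run behavior of evolution as described by Conley's theory of chain recurrence. The second is that this behavior calls for a solution concept different in kind from equilibrium.

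Neither idea can be tested inside the rare-mutation limit, because there the process only visits the vertices and edges of the strategy space. Once several mutants are present, it enters the interior, where the mean dynamics can be chaotic and no general description of the chain components is known. The attractors need not even correspond one-to-one with the MCCs \cite{BP}.

\paragraph{Main contributions.}
We study the full process for an arbitrary fixed finite game and a fixed finite ranking-intensity $\alpha$. Constants may depend on both.
\begin{enumerate}
\item \emph{MCCs locate the stationary distribution at every small mutation rate.} For large $m$, the mass outside any neighborhood of the chain components containing MCCs is at most $e^{-cm}$, uniformly in all small $\mu$ (Theorem~\ref{thm:main}). We make no genericity assumption and no assumption on the recurrent sets of the dynamics.
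\item \emph{Equilibrium appears above the mutation rate $1/(m\log m)$.} Above this rate, and as $\mu\to0$, no strategy keeps a positive average selective advantage (Theorem~\ref{thm:regret}). In the single-population model this is the Nash condition for the zero-sum game of advantages. With several populations and linear selection it is the coarse correlated equilibrium condition. The rate cannot be lowered, as the biased Rock-Paper-Scissors game of \cite{alpharank} shows (Theorem~\ref{thm:rps}).
\item \emph{The choice among MCCs can depend on exponentially rare mutations.} If $\mu$ vanishes subexponentially in $m$, then along subsequences the mass concentrates on a Lyapunov stable set (Theorem~\ref{thm:stable}). In a four-player example this excludes the MCC selected by $\alpha$-Rank (Theorem~\ref{thm:example}).
\end{enumerate}
The first idea therefore holds far outside the regime in which it was proposed. The contrast with equilibrium, in the settings of item 2, requires that at most a bounded number of mutants appear every $\log m$ generations.

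\paragraph{Paper overview.}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:results} states the results and gives two examples, and Section~\ref{sec:discussion} discusses their scope. Related work and all proofs are in the Supplementary Material (Section~\ref{sec:sm}).

\section{Preliminaries and Methods}\label{sec:prelim}

\subsection{Games and Selection}

In the \emph{multi-population model}, player $k\in\{1,\dots,K\}$ has a finite strategy set $S^k$ and a payoff function $M^k$, extended multilinearly to $\XX=\prod_k\Delta(S^k)$. The \emph{advantage} of strategy $i$ over strategy $j$ in population $k$ is
\[
A^k_{ij}(x)=\sigma\big(M^k(i,x^{-k})-M^k(j,x^{-k})\big).
\]
In the \emph{single-population model} of \cite{alpharank}, we have $K=1$, a symmetric two-player game with matrix $M$, and constant advantages $A_{ij}=\sigma(M_{ij}-M_{ji})$. In both models $A^k$ is antisymmetric and does not depend on $x^k$.

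Throughout, the selection function $\sigma$ is odd, Lipschitz and strictly increasing on a compact interval containing all payoff differences. We also assume $|\sigma|\le1-2p$ there, for some $p>0$. The Fermi rule of $\alpha$-Rank is $\sigma(t)=\tanh(\alpha t/2)$ with $0<\alpha<\infty$. The linear rule is $\sigma(t)=\lambda t$ with $\lambda>0$ small enough.

\subsection{Macro-model: The Finite-population Process}

Each population has $m\ge2$ individuals. Let $n^k_i$ be the number playing $i$ in population $k$. We identify the state $n$ with $x=n/m\in\XX$, and pure profiles with the monomorphic states, which are the vertices of $\XX$.

At rate $1$, each individual samples a member of its own population. If the individual plays $j$ and the sampled member plays $i$, it switches to $i$ with probability $(1+A^k_{ij}(x))/2$. Each individual also mutates to each other strategy at rate $\mu\in(0,1]$. In population $k$, a switch from $j$ to $i$ thus occurs at rate
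\begin{equation}\label{eq:rate}
\frac{n^k_in^k_j}{m}\cdot\frac{1+A^k_{ij}(x)}{2}+\mu\,n^k_j .
\end{equation}
One unit of time is a generation. The total rate of sampling and mutation events is constant, so the discrete-time chain that performs one event per step has the same stationary distribution. We write $X_t$ for the process and $\pi=\pi_{m,\mu}$ for its unique stationary distribution.

\begin{definition}[Evolutionary ranking]
The \emph{evolutionary ranking} is the distribution $z_{m,\mu}(s)=\E_\pi\prod_kx^k_{s^k}$ on pure profiles.
\end{definition}

Let $d=\sum_k(|S^k|-1)\ge1$. As $\mu\to0$ with $m$ fixed, $z_{m,\mu}$ converges to the stationary distribution of the following chain \cite{FI,VH}: propose one of the $d$ unilateral deviations uniformly, and accept it with its fixation probability. For the Fermi rule this limit is the \emph{$\alpha$-Rank distribution} with parameters $\alpha$ and $m$.

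\subsection{Micro-model and Markov-Conley Components}

Let $g^k_i(x)=\sum_jA^k_{ij}(x)x^k_j$ be the advantage of strategy $i$ over its population. The \emph{mean dynamics} is the flow $\phi^t$ on $\XX$ defined by
\[
\dot x^k_i=x^k_i\,g^k_i(x).
\]
For the linear rule this is the replicator dynamics. We use chain recurrence and chain components in their usual sense \cite{Conley,alpharank}. Chain components are compact and invariant.

\begin{theorem}[Conley \cite{Conley}]\label{thm:conley}
There is a continuous function $V:\XX\to\mathbb R$ that strictly decreases along every orbit outside the chain recurrent set, is constant on each chain component, and takes different values on different components. Its values on the chain recurrent set form a nowhere dense set.
\end{theorem}

The \emph{response graph} has the pure profiles as vertices. It has an edge from $s$ to $s'$ when $s'$ replaces the strategy $j$ of one population $k$ by a strategy $i$ with $A^k_{ij}(s)\ge0$. We identify an \emph{MCC} with its set of profiles, which is a sink strongly connected component of this graph. Every pure profile is a fixed point of $\phi$ and so belongs to a chain component.

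\begin{definition}[Markov-Conley components]
Let $H$ be the union of the MCCs. A \emph{Markov-Conley component} is a chain component that meets $H$. Their union is denoted by $\CC$.
\end{definition}

Each edge of the response graph is an orbit or a segment of fixed points. As in \cite{alpharank}, each MCC therefore lies in a single chain component.

\section{Results}\label{sec:results}

Theorems~\ref{thm:main}--\ref{thm:regret} hold for every finite game, in both models, and for every selection function satisfying the assumptions of Section~\ref{sec:prelim}. Their constants may depend on the game and on $\sigma$.

\subsection{From the Markov Chain to Conley's Components}

\begin{theorem}[Concentration]\label{thm:main}
For every open neighborhood $U$ of $\CC$ there are $c,\mu_0,m_0>0$ such that
\[
\pi_{m,\mu}(U)\ge1-e^{-cm}\qquad\text{for all }m\ge m_0\text{ and all }0<\mu\le\mu_0 .
\]
\end{theorem}
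\begin{proof}See Section~\ref{sec:proofmain}.\end{proof}

The theorem covers both orders of the limits $\mu\to0$ and $m\to\infty$, and every joint limit. For example, suppose that every MCC is a strict pure equilibrium. Then $\CC=H$, so the population is almost always close to one of these equilibria, whatever cycles or chaotic sets the mean dynamics has elsewhere.

The main step is to show that nothing can keep the population away from the MCCs for long.

\begin{theorem}[Time to reach an MCC]\label{thm:hit}
There are $C,\mu_0,m_0>0$ such that for $m\ge m_0$ and $0<\mu\le\mu_0$, the expected time to reach $H$ from any state is at most
\[
\mu^{-1}\exp\big(Cm\rho\log(1/\rho)\big),\qquad\text{where }\rho=\max\{\sqrt\mu,\,1/m\}.
\]
\end{theorem}
\begin{proof}See Section~\ref{sec:proofhit}.\end{proof}

The proof uses an exact discrete form of volume preservation. On the interior of each face, imitation balances the weights $\prod_{k,i}1/n^k_i$, whatever the payoffs. Crossing a level set of Conley's function that avoids the chain recurrent set, by contrast, has stationary probability at most $e^{-cm}$ per generation. Theorem~\ref{thm:main} follows from comparing these two scales, with a separate argument for exponentially small $\mu$.

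Outside that last range we also obtain stability.

\begin{theorem}[Stability]\label{thm:stable}
Let $m\to\infty$ and $\mu=\mu_m\to0$ with $\log(1/\mu_m)=o(m)$. Every subsequence has a further subsequence for which there is a nonempty compact set $\Sigma\subseteq\CC$ with the following properties.
\begin{enumerate}
\item $\pi_{m,\mu}(U)\to1$ for every neighborhood $U$ of $\Sigma$.
\item $\Sigma$ is Lyapunov stable under the mean dynamics.
\item Every chain component that meets $\Sigma$ contains an MCC that lies in $\Sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:proofstable}.\end{proof}

\subsection{From $\alpha$-Rank to Equilibrium}

A chain component can be large, so its location does not determine the scores. The next result constrains them.

\begin{theorem}[No average advantage]\label{thm:regret}
There is a constant $C$ such that for all $m\ge2$, all $\mu\in(0,1]$, all $k$ and all $i\in S^k$,
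\[
\E_{\pi}\,g^k_i(x)\le\varepsilon_{m,\mu}:=C\mu+\frac{C}{\min\{1,m\mu\}\,\log m}.
\]
In the single-population model this also holds for $\alpha=\infty$, that is, for $A_{ij}=\operatorname{sign}(M_{ij}-M_{ji})$.
\end{theorem}
\begin{proof}See Section~\ref{sec:proofregret}.\end{proof}

The bound tends to zero when $\mu\to0$ and $m\mu\log m\to\infty$. This allows $m\mu\to0$, so that almost all generations contain no mutation at all.

\begin{corollary}\label{cor:eq}
Let $\mu\to0$ and $m\mu\log m\to\infty$, and let $z$ be a limit point of $z_{m,\mu}$.
\begin{enumerate}
\item In the single-population model, $z$ is a Nash equilibrium strategy of the symmetric zero-sum game $A$. For the linear rule this game is a positive multiple of $M-M^T$.
\item In the multi-population model with the linear rule, $z$ is a coarse correlated equilibrium.
\item In the multi-population model with the Fermi rule and payoffs in $[0,1]$, $z$ is an $\alpha^2/12$-approximate coarse correlated equilibrium.
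\end{enumerate}
\end{corollary}
\begin{proof}
In the first case $\E_\pi g_i=(Az_{m,\mu})_i$, so $Az\le0$. In the second, multilinearity gives
\[
\E_\pi g^k_i=\lambda\sum_sz_{m,\mu}(s)\big(M^k(i,s^{-k})-M^k(s)\big).
\]
In the third, use the same computation together with $|\tfrac2\alpha\tanh(\alpha t/2)-t|\le\alpha^2/12$ for $|t|\le1$.
\end{proof}

\subsection{Conceptual Examples}

\subsubsection{Biased Rock-Paper-Scissors}

Omidshafiei et al.\ use the following single-population game to separate $\alpha$-Rank from Nash. Rows and columns are ordered $R,P,S$:
\[
M=\begin{pmatrix}0&-0.5&1\\0.5&0&-0.1\\-1&0.1&0\end{pmatrix}.
\]
Let $s_R=\sigma(1)$, $s_P=\sigma(0.2)$ and $s_S=\sigma(2)$. Thus $s_i$ is the advantage over $i$ of the strategy that beats $i$.

\begin{theorem}[The threshold is exact]\label{thm:rps}
In this game, let $m\to\infty$ and $\mu\to0$.
\begin{enumerate}
\item If $m\mu\log m\to0$, then $z_{m,\mu}$ converges to the distribution proportional to
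\[
(1+1/s_R,\ 1+1/s_P,\ 1+1/s_S).
\]
For the Fermi rule this is the large-population limit of $\alpha$-Rank.
\item If $m\mu\log m\to\infty$, then $z_{m,\mu}$ converges to the Nash equilibrium of $A$, which is proportional to $(s_P,s_S,s_R)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:proofrps}.\end{proof}

Since $s_P<s_R<s_S$, the ranking is Paper, Rock, Scissors below the threshold and Paper, Scissors, Rock above it. This reversal occurs for every finite $\alpha$.

\subsubsection{A Game with Two MCCs}

We adapt the three-player cube of Biggar and Papadimitriou \cite{BP}. There are four players with strategies $\{0,1\}$, and strategy $0$ always pays $0$. The payoffs of strategy $1$ are as follows.
\begin{itemize}
\item If player 4 plays $0$, each of players 1--3 gets $5$, $-2$ or $1$ according as none, one or both of the other two play $1$. If player 4 plays $1$, each of them gets $-2$.
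\item Player 4 gets $2$ if exactly one of players 1--3 plays $1$, and gets $-2$ otherwise.
\end{itemize}
Let $H_1$ consist of the eight profiles in which at most one of players 1--3 plays $1$, and let $s^*=(1,1,1,0)$.

\begin{theorem}[$\alpha$-Rank can select the other MCC]\label{thm:example}
The MCCs of this game are $H_1$ and $\{s^*\}$. Use the Fermi rule with any fixed $\alpha\in(0,\infty)$, and let $m\to\infty$. Then the $\alpha$-Rank mass of $H_1$ tends to $1$. However, $z_{m,\mu}(s^*)\to1$ whenever $\mu\to0$ and $\log(1/\mu)=o(m)$.
\end{theorem}
\begin{proof}See Section~\ref{sec:proofexample}.\end{proof}

The proof shows that the chain component of $H_1$ is not a sink. Components that are not sinks therefore cannot be removed from $\CC$ in Theorem~\ref{thm:main}, whose range includes the $\alpha$-Rank limit.

\section{Discussion}\label{sec:discussion}

The two outputs of $\alpha$-Rank behave differently when the rare-mutation assumption is dropped. The MCCs continue to identify the chain components that carry the stationary distribution. The scores can change both within an MCC and between MCCs. In the single-population model, evaluation by evolution and evaluation by Nash equilibrium, in the spirit of \cite{Balduzzi}, arise from the same process at different mutation rates.

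The results have several limits. They are asymptotic for a fixed game, and we do not control the constants as the number of agents or $\alpha$ grows. Theorem~\ref{thm:stable} gives Lyapunov stable sets inside Markov-Conley components, but does not show that these components are sinks. With several populations and the Fermi rule, Theorem~\ref{thm:regret} concerns transformed payoff differences, and it yields a good approximate equilibrium of the original game only for small $\alpha$. Finally, we prove that $\alpha$-Rank is accurate throughout the range $m\mu\log m\to0$ only for the three-strategy example. Theorem~\ref{thm:example} shows that this fails for some games.

\section{Supplementary Material}\label{sec:sm}

\subsection{Most Closely Related Work}

The use of Conley's theory to define the outcome of a game is due to Papadimitriou and Piliouras \cite{PP}. Omidshafiei et al.\ \cite{alpharank} showed that asymptotically stable sink chain components of the replicator dynamics contain MCCs. Biggar and Shames \cite{BS} developed this relationship, and Biggar and Papadimitriou \cite{BP} showed that it is not a bijection. Hakim et al.\ \cite{Hakim} studied limit distributions over MCCs under a noisy replicator dynamics. These results do not describe the stationary distribution of a finite population at a positive mutation rate.

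For general population processes, limits of stationary distributions are invariant under the mean dynamics and are carried by its recurrent points \cite{BW}. This does not single out any chain component. Freidlin--Wentzell theory \cite{FW} does select among recurrent classes, but its standard form assumes finitely many classes and nondegenerate noise. We assume neither: here the noise degenerates on the boundary, which is where the MCCs lie. The function $W$ in Section~\ref{sec:proofstable} plays the role of their quasipotential.

The rare-mutation reduction is due to Fudenberg and Imhof \cite{FI}, and to Veller and Hayward \cite{VH} for several populations. The scale $1/(m\log m)$ is known as the one below which successive invasions do not overlap \cite{Champagnat,Wu}. Theorem~\ref{thm:regret} identifies what happens immediately above that scale in an arbitrary game. Its deterministic counterpart is the no-regret property of the replicator dynamics \cite{HSV}. The closest stochastic result is that of Brandl and Brandt \cite{BB}. Their urn process approximates the equilibria of a symmetric zero-sum game when the mutation rate is small and the population is large in terms of it. For mean frequencies, Corollary~\ref{cor:eq} reaches the exact order of the threshold and extends to general-sum games with many players.

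Several of our tools have precedents. Volume preservation for multi-population replicator dynamics is classical \cite{Hofbauer}, and it is the key to the MCC theorem of \cite{alpharank}. The weights $\prod1/n_i$ are a limit of the product weights of the inclusion process. Condensation results for that process \cite{GRV,KS} are close relatives of the first part of Theorem~\ref{thm:rps}. Our level-set arguments follow the method of De Giorgi and Stampacchia, and estimates that are uniform over incompressible drifts appear in \cite{BKNR}. The generating function in Section~\ref{sec:proofregret} goes back to Kendall \cite{Kendall}.

\subsection{Notation and Standard Facts}

The positive constants $C,c$ may change from line to line. They never depend on $m$, $\mu$ or the initial state. Let $N$ be the number of pure profiles, and put
\[
\theta=m\mu,\qquad\Gamma=d\theta,\qquad\rho=\max\{\sqrt\mu,1/m\},\qquad\gamma=dm\rho^2,\qquad\Xi=m\rho\log(1/\rho).
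\]
Except in Section~\ref{sec:proofregret}, $m$ is large and $\mu$ is small. Then $\Gamma\le\gamma\le Km$, $\Gamma\le d\,\Xi$ and $\Xi\ge\log m$. Moreover $\Xi/m\to0$ as $m\to\infty$ and $\mu\to0$.

\paragraph{Sampling before mutations.}
Mutations form a Poisson process of rate $\Gamma$. Between them, $X_t$ follows the mutation-free process. We denote the law of that process by $\Prob^0$, and its first monomorphic time by $\tau$.

The states $Y_0,Y_1,\dots$ just before successive mutations form a Markov chain, and $\pi$ is stationary for it. Indeed, write the generator of $X$ as $Q^0+\Gamma(J-I)$, where $J$ performs one mutation. Then $\pi=\pi J\,\Gamma(\Gamma I-Q^0)^{-1}$.

\paragraph{Balance.}
For any stationary sequence $(Z_t)$ and any set $B$,
\begin{equation}\label{eq:balance}
\Prob(Z_0\notin B,\ Z_1\in B)=\Prob(Z_0\in B,\ Z_1\notin B).
\end{equation}

\paragraph{Deterministic approximation.}
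By \eqref{eq:rate}, the drift of $X$ has coordinates $x^k_ig^k_i(x)+\mu(1-|S^k|x^k_i)$. Let $\Lambda\ge1$ be a Lipschitz constant for it, valid for all $\mu\le1$. Let $\xi_t$ solve the corresponding differential equation with $\xi_0=X_0$. Jumps have size $O(1/m)$ and total rate $O(m)$. The exponential martingale inequality and Gronwall's lemma \cite{DN} therefore give, for $T\ge1$ and $0<\delta\le1$,
\begin{equation}\label{eq:fluid}
\Prob\Big(\sup_{t\le T}|X_t-\xi_t|>\delta e^{\Lambda T}\Big)\le Ce^{-cm\delta^2/T},
\qquad
\sup_{t\le T}|\xi_t-\phi^tX_0|\le C\mu Te^{\Lambda T}.
\end{equation}

\subsection{Proofs}

\subsubsection{Proof of Theorem~\ref{thm:hit}}\label{sec:proofhit}

\begin{lemma}[Loss of diversity]\label{lem:fix}
From every state, $\E^0e^{-\gamma\tau}\ge e^{-C\Xi}$.
\end{lemma}
\begin{proof}
Fix a support $F$, that is, the set of pairs $(k,i)$ with $n^k_i>0$. Suppose that $\nu=|F|>K$. Let $I_F$ be the set of states with this support, and let $\tau_F$ be the exit time from $I_F$. Put $u(n)=\E^0_ne^{-\gamma\tau_F}$, so that $u=1$ outside $I_F$. Supports can only shrink, and they do so at most $d$ times. By the strong Markov property it suffices to prove $u\ge e^{-C\Xi}$.

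We view $u(n)$ as the probability of leaving $I_F$ before an independent clock of rate $\gamma$ rings. A given transition of rate $q$ occurs next, and before the clock rings, with probability at least $q/(2Km)$. Set $R=\lceil m\rho\rceil\le2m\rho$.

\emph{Step 1: states near the boundary.}
Suppose that some strategy in $F$ has $h\le2\nu R$ individuals. Since $\rho$ is small, another strategy in the same population has at least $m/\nu$. Convert the $h$ individuals to it one at a time. When $t$ of them remain, this transition has rate at least $pt/\nu$. Hence
\[
u(n)\ge(c/m)^hh!\ge\big(ch/(em)\big)^h\ge b_0:=e^{-C\Xi}.
\]
Write $U_b=\{u<b\}$. We have shown that on $U_{b_0}$, every count in $F$ exceeds $2\nu R$.

\emph{Step 2: weights and lines.}
Give $n\in I_F$ the weight $w(n)=\prod_{(k,i)\in F}1/n^k_i$. A \emph{line} is obtained by choosing two strategies $i,j$ of $F$ in one population $k$ and freezing all other counts. Its states are indexed by $t=n^k_i\in\{0,\dots,L\}$, where $L=n^k_i+n^k_j$.

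Since $A^k$ does not depend on $x^k$, the number $P=(1+A^k_{ij})/2\in[p,1-p]$ is constant on the line. So is $\kappa=w(n)\,t(L-t)/m$, for $0<t<L$. Let $q$ denote the mutation-free rates. At every such state,
\begin{equation}\label{eq:line}
w(t)\,q(t,t+1)=\kappa P,\qquad w(t)\,q(t,t-1)=\kappa(1-P).
\end{equation}

\emph{Step 3: an energy estimate.}
Fix $b\le b_0$ and let $\ell=(\log(b/u))_+$. On $I_F$ we have $\sum_yq(n,y)(u(y)/u(n)-1)=\gamma$. If $n\in U_b$, then $e^{\ell(n)-\ell(y)}\le u(y)/u(n)$. If $n\notin U_b$, then $e^{\ell(n)-\ell(y)}\le1$. Therefore
\[
\sum_{n\in I_F}\sum_yw(n)q(n,y)\big(e^{\ell(n)-\ell(y)}-1\big)\le\gamma\,w(U_b).
\]
Group the left side by lines, and on each line put $D_t=\ell(t+1)-\ell(t)$. By Step 1, $\ell$ vanishes at $t=0,1,L-1,L$. In particular $\sum_tD_t=0$. Let $\Psi(v)=e^v-1-v\ge0$. By \eqref{eq:line}, the line contributes
\[
\kappa\sum_t\big[P(e^{-D_t}-1)+(1-P)(e^{D_t}-1)\big]
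=\kappa\sum_t\big[P\Psi(-D_t)+(1-P)\Psi(D_t)\big]\ge p\kappa\sum_tD_t^2 ,
\]
where we used $\Psi(v)+\Psi(-v)\ge v^2$.

By Cauchy--Schwarz, $\sum_sD_s^2\ge\ell(t)^2\big(\frac1t+\frac1{L-t}\big)$ for $0<t<L$. It follows that on each line
\[
\sum_{0<t<L}w(t)\ell(t)^2\le m\kappa\sum_tD_t^2 .
\]
The lines of one fixed direction partition $I_F$, and all lines contribute nonnegatively. Hence $\sum_nw(n)\ell(n)^2\le(\gamma m/p)\,w(U_b)$. With $D=\sqrt{2\gamma m/p}=m\rho\sqrt{2d/p}$, Chebyshev's inequality gives
\begin{equation}\label{eq:halve}
w(U_{be^{-D}})\le\tfrac12\,w(U_b)\qquad\text{for all }b\le b_0 .
\end{equation}

\emph{Step 4: a pointwise bound.}
Let $n\in U_{b_0}$ and $r=\nu-K$. In each population choose one strategy of $F$ as a donor. Transfer between $0$ and $R-1$ individuals from the donor to each other strategy of $F$ in that population. This produces $R^r$ distinct states $y\in I_F$.

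Each of them is reached from $n$ in at most $\nu R$ transitions, during which all counts in $F$ stay at least $R$. Each transition has probability at least $p\rho^2/(2K)$. Thus $u(n)\ge e^{-C\Xi}u(y)$.

These states have total weight at least $R^rm^{-\nu}$, whereas $w(U_{b_0})\le m^rR^{-\nu}$. The second bound is at most $\rho^{-2\nu}$ times the first. Apply \eqref{eq:halve} a total of $j=\lceil2\nu\log_2(1/\rho)\rceil+1$ times. Then some $y$ must lie outside $U_{b_0e^{-jD}}$. Since $jD\le C\Xi$, we conclude that $u(n)\ge e^{-C\Xi}$.
\end{proof}

\begin{lemma}[Following an edge]\label{lem:edge}
Let $s\to s'$ be an edge of the response graph. Start from $s$, with one individual switched to the new strategy. Then $\E^0[e^{-\gamma\tau};X_\tau=s']\ge e^{-C\Xi}$.
\end{lemma}
\begin{proof}
The number $t$ of mutants jumps at rate $q_t=t(m-t)/m$, and it jumps upwards with a constant probability $P\ge1/2$. Define $f(0)=0$, $f(1)=1$ and
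\[
f(t+1)-2f(t)+f(t-1)=(2\gamma/q_t)f(t)\qquad(0<t<m).
\]
The function $f$ is increasing, so $Q^0f\ge\gamma f$ for $0<t<m$. By optional stopping, the expectation in the lemma is at least $1/f(m)$.

Let $G_t=f(t+1)-f(t)+\rho f(t)$. Then $G_0=1$ and $f(m)\le G_{m-1}/\rho$. With $a=2\gamma/\rho=2dm\rho$, the recursion gives
\[
G_t\le\Big(1+\frac a{q_t}\Big)(1+\rho)\,G_{t-1}\le\Big(1+\frac at\Big)\Big(1+\frac a{m-t}\Big)(1+\rho)\,G_{t-1}.
\]
Finally,
\[
\sum_{t=1}^m\log(1+a/t)\le\int_0^m\log(1+a/t)\,dt\le a+a\log(1+m/a).
\]
Hence $\log f(m)\le C\Xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hit}]
Since $\Gamma\le\gamma$, Lemma~\ref{lem:fix} shows that the process becomes monomorphic before the next mutation with probability at least $e^{-C\Xi}$. From the resulting profile, the response graph has a path to $H$ with fewer than $N$ edges. The next mutation proposes the next edge of this path with probability $1/d$. By Lemma~\ref{lem:edge}, that mutant takes over before another mutation with probability at least $e^{-C\Xi}$. Thus, from any state,
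\begin{equation}\label{eq:reach}
\Prob(\text{the state is in }H\text{ just before one of the next }N\text{ mutations})\ge e^{-C\Xi}.
\end{equation}
The expected number of mutations until this happens is at most $Ne^{C\Xi}$. The expected time is therefore at most $Ne^{C\Xi}/\Gamma$, which gives the stated bound.
\end{proof}

After reaching $H$, the process stays there for one unit of time with probability at least $e^{-\Gamma}$. By Markov's inequality, there is thus an integer $T_*\le\mu^{-1}e^{C\Xi}$ such that, from any state,
\begin{equation}\label{eq:integer}
\Prob(X_t\in H\text{ for some integer }t\le T_*)\ge e^{-C\Xi}.
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

Let $V$ be as in Theorem~\ref{thm:conley}. Call $a\in\mathbb R$ \emph{regular} if it is not a value of $V$ on the chain recurrent set. Regular values are dense.

\begin{lemma}[Crossing a regular level]\label{lem:cross}
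For each regular $a$ there is $c>0$ such that, for all large $m$ and all small $\mu$,
\[
\Prob_\pi\big(\text{exactly one of }V(X_0),V(X_1)\text{ is at most }a\big)\le e^{-cm}.
\]
\end{lemma}
\begin{proof}
On the compact set $B=\{V\le a\}$ we have $V\circ\phi^1<a$, because $V$ never increases along orbits and strictly decreases from level $a$. So a fixed neighborhood of $\phi^1(B)$ lies in $B$. By \eqref{eq:fluid}, $\Prob_x(X_1\notin B)\le Ce^{-cm}$ for all states $x\in B$, provided $\mu$ is small. Now apply \eqref{eq:balance}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that each $x\notin\CC$ has a neighborhood $O$ with $\pi(O)\le\mu^{-1}e^{-cm}$, for all large $m$ and all small $\mu$.

Suppose that $x$ is not chain recurrent. Choose a regular $a$ with $V(\phi^1x)<a<V(x)$. By \eqref{eq:fluid}, from a small neighborhood $O$ of $x$ the level $a$ is crossed between times $0$ and $1$ with probability at least $1/2$. Lemma~\ref{lem:cross} gives $\pi(O)\le2e^{-cm}$.

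Suppose instead that $x$ is chain recurrent. Then $V(x)$ does not belong to the finite set $V(H)$. Choose regular values $a<V(x)<a'$ with $[a,a']\cap V(H)=\emptyset$, and let $O=\{a<V<a'\}$. A path that starts in $O$ and is in $H$ at an integer time must cross $a$ or $a'$ between two consecutive integer times. By \eqref{eq:integer}, stationarity and Lemma~\ref{lem:cross},
\[
\pi(O)\,e^{-C\Xi}\le2T_*e^{-cm}\le2\mu^{-1}e^{C\Xi-cm}.
\]
The claim follows because $\Xi/m$ can be made arbitrarily small.

Covering the compact set $\XX\setminus U$ by finitely many such neighborhoods, we obtain $c_1>0$ with $\pi(\XX\setminus U)\le\mu^{-1}e^{-2c_1m}$. This proves the theorem for $\mu\ge e^{-c_1m}$.

Now let $\mu<e^{-c_1m}$. For large $m$ we then have $\rho=1/m$, $\Xi=\log m$ and $\gamma=d/m$. Lemma~\ref{lem:fix} gives $\Prob^0(\tau\le m^2)\ge m^{-C}-e^{-dm}$ from every state. Hence $\E^0\tau\le m^C$.

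If $Y_0\in H$ and $Y_1\notin H$, then either a further mutation occurred before fixation, or a mutant with strictly negative advantage took over. The first event has probability at most $\Gamma m^C$. The second has probability at most $e^{-cm}$, by the gambler's ruin formula. Using \eqref{eq:reach} and \eqref{eq:balance},
\[
\pi(\XX\setminus H)\,m^{-C}\le N\,\Prob_\pi(Y_0\notin H,\ Y_1\in H)\le N\big(\Gamma m^C+e^{-cm}\big).
\]
So $\pi(\XX\setminus H)$ is exponentially small in $m$. Since $H\subseteq U$, the proof is complete.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:stable}}\label{sec:proofstable}

\begin{proof}
Put $W_m=-m^{-1}\log\pi_{m,\mu}$. There are polynomially many states, so $\min W_m\to0$.

Fix $\epsilon\le1/2$ and two states with $\|x-y\|_1\le\epsilon$. Move from $x$ to $y$ in at most $\epsilon m$ switches, changing each count monotonically. Use a mutation to introduce each absent strategy, and use imitation otherwise. This requires at most $d$ mutations.

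In the discrete-time chain of events, an imitation from $j$ to $i$ has probability at least $c(n_i/m)(n_j/m)$, and a mutation has probability at least $c\mu(n_j/m)$. The counts contributed by any one strategy to the product of these probabilities are $h\le\epsilon m$ distinct positive integers. Their factors multiply to at least $h!/m^h\ge(\epsilon/e)^{\epsilon m}$. By stationarity, and by symmetry in $x$ and $y$,
\[
|W_m(x)-W_m(y)|\le C\epsilon\log(1/\epsilon)+\frac{d\log(1/\mu)}m .
\]
The last term tends to zero. By the Arzel\`a--Ascoli argument, along a further subsequence there is a continuous $W\ge0$ on $\XX$ such that $|W_m-W|\to0$ uniformly on states. Let $\Sigma=\{W=0\}$. This set is nonempty and compact, and property 1 holds. Theorem~\ref{thm:main} gives $\Sigma\subseteq\CC$.

Fix $x\in\XX$ and $t,\epsilon>0$, and take states $x_m\to x$. By \eqref{eq:fluid} and stationarity, the $\epsilon$-ball around $\phi^tx$ has mass at least $\pi(x_m)/2$ for large $m$. It contains polynomially many states. Letting $m\to\infty$ and then $\epsilon\to0$ gives $W(\phi^tx)\le W(x)$. The sets $\{W<\delta\}$ are therefore forward invariant, and they form a neighborhood basis of $\Sigma$. This is property 2.

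Now let $x\in\Sigma$, so that $\pi(x_m)=e^{-o(m)}$. Here $T_*=e^{o(m)}$. By \eqref{eq:integer}, along a subsequence there are a fixed $s\in H$ and integers $t_m\le T_*$ with
\[
\Prob_\pi(X_0=x_m,\ X_{t_m}=s)\ge e^{-o(m)}.
\]
In particular $W(s)=0$. If $V(s)\ne V(x)$, a regular value would lie strictly between them, and Lemma~\ref{lem:cross} would bound this probability by $T_*e^{-cm}$. So $V(s)=V(x)$, and $s$ lies in the chain component of $x$.

Finally, $\pi$ is stationary for the chain $Y$. Lemma~\ref{lem:edge} therefore gives $\pi(s'')\ge\pi(s')e^{-C\Xi}/d$ for every edge $s'\to s''$ of the response graph. Hence $W$ vanishes on the whole MCC of $s$, which is property 3.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:regret}}\label{sec:proofregret}

The idea is that frequencies are nearly deterministic for a time of order $\log m$. During that time the count of a given strategy behaves like a branching process with immigration in a fixed environment. We show that its logarithm falls behind the accumulated advantage by only $O(1/\min\{1,m\mu\})$ on average.

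\begin{proof}
We use only that $A^k$ is antisymmetric, Lipschitz in $x$ and bounded by $1$. This covers the single-population case $\alpha=\infty$. Since $|g^k_i|\le1$, we may assume that $m$ is large. All $o(1)$ terms below are uniform in $\mu$ and in the initial state.

Fix $k$ and $i$, write $g=g^k_i$, and let $Z_t$ be the count $n^k_i$ at time $t$. By \eqref{eq:rate}, $Z$ increases at rate $ZB(X)+\theta$ and decreases at rate $ZD(X)$, where
\[
B(x)=\sum_{j\ne i}x^k_j\frac{1+A^k_{ij}(x)}2-\mu,\qquad
D(x)=\sum_{j\ne i}x^k_j\frac{1-A^k_{ij}(x)}2+\mu(|S^k|-1).
\]
Thus $B\le1$, $D\ge0$ and $B-D=g-\mu|S^k|$.

\emph{Step 1: a deterministic environment.}
Fix the initial state and let $T=(\log m)/(8\Lambda)$. Let $\zeta$ be the first time at which $|X_t-\xi_t|>m^{-1/8}$, and let $G$ be the event that this inequality never holds on $[0,T]$. By \eqref{eq:fluid} with $\delta=m^{-1/4}$, we have $\Prob(G^c)\le1/m$.

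Put $\eta=Cm^{-1/8}$, where $C$ exceeds the Lipschitz constants of $B$ and $D$. Define the deterministic quantities
\[
\beta_t=B(\xi_t)-\eta,\qquad\delta_t=D(\xi_t)+\eta,\qquad L=\int_0^T(\beta_t-\delta_t)\,dt .
\]
For $t<\zeta$ we have $B(X_t)\ge\beta_t$ and $D(X_t)\le\delta_t$. Also $L\le T$, and
\begin{equation}\label{eq:L}
L\ge\E\int_0^Tg(X_t)\,dt-\mu|S^k|T-o(1).
\end{equation}

\emph{Step 2: a supermartingale.}
For $s\in(0,1)$, solve backwards from $u_T=s$ the equation
\[
\dot u_t=u_t\big(\delta_t-\beta_t(1-u_t)\big).
\]
The solution stays in $(0,1)$ on $[0,T]$, because $0$ is an equilibrium and $\dot u=\delta_t>0$ at $u=1$. The process $(1-u_t)^{Z_t}\exp(\theta\int_0^tu)$ has drift equal to its own value times
\[
Z_tu_t\Big(\beta_t-B(X_t)+\frac{D(X_t)-\delta_t}{1-u_t}\Big).
\]
Stopped at $\zeta$, it is therefore a supermartingale. Dividing the equation for $u$ by $u$ and integrating gives
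\[
\int_0^Tu_t\,dt\ge\int_0^T\beta_tu_t\,dt=L+\log(s/u_0).
\]
Let $\vartheta=\min\{1,\theta\}$ and $y=(1+Z_0)e^L$. Since $u_0(1-u_0)^{Z_0}\le1/(1+Z_0)$, we obtain
\begin{equation}\label{eq:pgf}
\E\big[(1-s)^{Z_T};G\big]\le(1-u_0)^{Z_0}e^{-\vartheta\int_0^Tu}
\le\Big(\frac{u_0(1-u_0)^{Z_0}}{se^L}\Big)^{\vartheta}\le(sy)^{-\vartheta}.
\end{equation}

\emph{Step 3: the logarithm of the count.}
We claim that for every $r\ge0$,
\[
\Prob\big(1+Z_T\le ye^{-r};\,G\big)\le4e^{-\vartheta r}.
\]
If $ye^{-r}<1$, the event is empty. Otherwise take $s=e^r/(2y)\le1/2$ in \eqref{eq:pgf}, and note that $(1-s)^{Z_T}\ge1-sZ_T\ge1/2$ on the event.

Integrate the claim over $r$. On $G^c$, use $\log y\le\log(1+m)+T$. This gives
\[
\log(1+Z_0)+L-\E\log(1+Z_T)\le4/\vartheta+o(1).
\]
Now average the initial state over $\pi$. The two logarithms cancel, and \eqref{eq:L} yields
\[
\E_\pi g\le\mu|S^k|+\frac{4/\vartheta+o(1)}T .
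\]
This is the stated bound.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:rps}}\label{sec:proofrps}

\begin{proof}
For part 2, the positive vector $x^*\propto(s_P,s_S,s_R)$ spans the kernel of $A$. If $Az\le0$, then $x^{*T}Az=0$ forces $Az=0$. So $x^*$ is the unique equilibrium, and Corollary~\ref{cor:eq} applies.

For part 1, assume $\theta\log m\to0$. The main task is to show that the population is almost always monomorphic. Let $I$ be the set of states at which all three counts are positive.

\emph{Step 1: the edges.}
Cut the stationary trajectory at every mutation and at every exit from $I$. The set $I$ is entered only by mutation, so cuts occur at rate at most $2\Gamma$. A piece spends time on an open edge only if it starts there, and it then follows the mutation-free process on that edge.

The jump chain on an edge is a random walk with a fixed nonzero bias. It visits any state $n$ a bounded number of times in expectation. Each visit has mean duration $m/(n_in_j)$, where $i,j$ are the strategies present. Hence
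\begin{equation}\label{eq:edgemass}
\pi(n)\le\frac{C\theta m}{n_in_j}.
\end{equation}
The open edges thus have total mass $O(\theta\log m)$. The same computation shows that the expected mutation-free absorption time on an edge is $O(\log m)$.

\emph{Step 2: the stationary equation in $I$.}
On $I$ define
\[
w(n)=\frac1{n_1n_2n_3},\qquad v(n)=\frac{w(n)}{\min_in_i},\qquad f(n)=\frac{\pi(n)}{w(n)}.
\]
Set $f=0$ outside $I$, and let $f_{\max}=\max f$. For an ordered pair $(i,j)$ of distinct strategies, let $l$ be the third strategy. Put $n^{ij}=n+e_i-e_j$, the state from which a switch from $i$ to $j$ leads to $n$. Also put
\[
P_{ij}=\frac{1+A_{ji}}2,\qquad a_{ij}(n)=\frac\mu{n_jn_l}.
\]
By \eqref{eq:line}, the net stationary outflow from $n\in I$ due to imitation is
\[
\sum_{(i,j)}\frac{P_{ij}}{mn_l}\big(f(n)-f(n^{ij})\big).
\]
Mutations from $i$ to $j$ cause an outflow $a_{ij}(n)f(n)$. Their inflow depends on $n_j$.
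\begin{itemize}
\item If $n_j\ge2$, it equals $a_{ij}(n)\frac{n_j}{n_j-1}f(n^{ij})$, which is at most $a_{ij}(n)f(n^{ij})+2\theta f_{\max}v(n)$.
\item If $n_j=1$, it is at most $C_1\theta^2/n_l$ for some constant $C_1$, by \eqref{eq:edgemass}.
\end{itemize}

Let $b\ge b_0:=C_1\theta^2m/p$ and $\ell=(f-b)_+$. At a state with $f(n)>b$, we have $f(n)-f(n^{ij})\ge\ell(n)-\ell(n^{ij})$. If $n_j=1$, this inequality has slack $b$. The slack contributes at least $pb/(mn_l)\ge C_1\theta^2/n_l$ to the imitation outflow, which covers the inflow from the edge. Stationarity therefore implies that, wherever $\ell(n)>0$,
\begin{equation}\label{eq:sub}
\sum_{(i,j)}\Big(\frac{P_{ij}}{mn_l}+a_{ij}(n)\Big)\big(\ell(n)-\ell(n^{ij})\big)\le12\,\theta f_{\max}\,v(n).
\end{equation}

\emph{Step 3: bounding $f_{\max}$.}
Multiply \eqref{eq:sub} by $\ell(n)$ and sum over $I$. Since $P_{ij}+P_{ji}=1$, the imitation terms sum to $\mathcal E/2$, where
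\[
\mathcal E=\sum_{\text{lines}}\frac1{mn_l}\sum_t\big(\ell(t+1)-\ell(t)\big)^2 .
\]
Here $n_l\ge1$ is the frozen count of the line. The mutation terms sum to at least
\[
\tfrac12\sum_{n}\sum_{(i,j)}a_{ij}(n)\big(\ell(n)^2-\ell(n^{ij})^2\big)\ge0,
\]
because $n\mapsto n^{ij}$ is injective and $a_{ij}(n)\le a_{ij}(n^{ij})$ whenever $n^{ij}\in I$. Hence $\mathcal E\le24\,\theta f_{\max}\sum v\ell$.

If $n_j$ is the smallest count and $n_i\ge m/3$ is the largest, then $v(n)\le3/(mn_ln_j^2)$. Hardy's inequality states that $\sum_{t\ge1}\ell(t)^2/t^2\le4\sum_{t\ge0}(\ell(t+1)-\ell(t))^2$ when $\ell(0)=0$. Applying it from both ends of each line gives $\sum v\ell^2\le24\,\mathcal E$. By Cauchy--Schwarz,
\[
\sum v\ell^2\le(C\theta f_{\max})^2\,v(\{f>b\}).
\]
So raising $b$ by $C\theta f_{\max}$, with a larger $C$, at least halves $v(\{f>b\})$. The total $v$-mass is at most $m^2$, and each state has $v$-mass at least $m^{-4}$. The set $\{f>b\}$ is therefore empty after $O(\log m)$ such increases, and
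\[
f_{\max}\le b_0+C\theta\log m\cdot f_{\max}.
\]
For large $m$ this gives $f_{\max}\le2b_0$. Since $w=\frac1m\sum_{i<j}\frac1{n_in_j}$, we have $w(I)\le C(\log m)^2/m$. Hence $\pi(I)\le C(\theta\log m)^2$.

\emph{Step 4: the limit.}
We have shown that the vertices carry mass $1-o(1)$. After a mutation at a vertex, a further mutation precedes absorption with probability $O(\theta\log m)$. As $m\to\infty$, a mutant with advantage $s>0$ takes over with probability tending to $2s/(1+s)$. For a mutant with negative advantage this probability tends to $0$.

Thus every limit point of $\pi$ is stationary for the three-state chain that moves from $i$ to the strategy beating $i$ with probability $s_i/(1+s_i)$, and otherwise stays at $i$. Its unique stationary distribution is proportional to $(1+1/s_i)_i$. The $\alpha$-Rank chain has the same limit.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:example}}\label{sec:proofexample}

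\begin{proof}
Describe a profile by $(h,e)$, where $h$ is the number of ones among players 1--3 and $e$ is the strategy of player 4. There are no ties, and the improving moves are
\[
(0,0)\to(1,0),\qquad(2,0)\to(1,0),\qquad(2,0)\to(3,0),\qquad(1,0)\to(1,1),
\]
\[
(h,1)\to(h-1,1)\ \text{ for }h\ge1,\qquad(h,1)\to(h,0)\ \text{ for }h\ne1 .
\]
The MCCs are therefore $H_1=\{h\le1\}$ and $\{s^*\}$, where $s^*$ is the profile of type $(3,0)$.

\emph{The $\alpha$-Rank limit.}
For fixed $\alpha$, a mutant that loses payoff $\delta>0$ has fixation probability $\Theta(e^{-\alpha\delta m})$. An improving mutant has fixation probability bounded away from zero. Every move out of $H_1$ loses $2$, so one step leaves $H_1$ with probability $O(e^{-2\alpha m})$.

From $s^*$, a move that loses $1$ leads to type $(2,0)$, and an improving move then enters $H_1$. Every other profile outside $H_1$ reaches it in at most two improving moves. So $H_1$ is entered within two steps with probability at least $ce^{-\alpha m}$. By \eqref{eq:balance}, the $\alpha$-Rank mass outside $H_1$ is $O(e^{-\alpha m})$.

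\emph{Subexponential mutation rates.}
Consider the segment on which player 4 plays $0$ and players 1--3 each play $1$ with the same frequency $y$. It is invariant under the mean dynamics. On it, strategy $1$ pays
\[
5(1-y)^2-4y(1-y)+y^2=(1-y)^2+(2-3y)^2>0 .
\]
The interior of the segment is thus an orbit from $(0,0,0,0)\in H_1$ to $s^*$.

The strict equilibrium $s^*$ is asymptotically stable. Hence $\{s^*\}$ is a chain component, and no other point of its basin is chain recurrent \cite{Conley}. In particular, the orbit is disjoint from $\CC$, and the component of $H_1$ is not a sink.

Let $\Sigma$ be any set given by Theorem~\ref{thm:stable}. If it met the component of $H_1$, it would contain $H_1$ by property 3. A compact Lyapunov stable set contains every orbit that converges to one of its points in backward time. So $\Sigma$ would contain the orbit above, contradicting $\Sigma\subseteq\CC$. Therefore $\Sigma=\{s^*\}$ for every subsequence, and $z_{m,\mu}(s^*)\to1$.
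\end{proof}

\end{document}
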